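# Sharp Error Bounds for Differentiated Particle Filters without Stability of the Simulator Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic differentiation of a particle filter gives a plug-and-play estimate of the score of a partially observed Markov process. Tan et al. (2024) bound the mean squared error of a discounted estimate, DMOP-$\alpha$, assuming both that the latent state mixes and that the simulator derivatives are stable. We remove the second assumption and weaken the first to a coupling condition that needs no transition density. With $N$ observations and $J$ particles, the mean squared error is at most of order
$$\frac{N\min\{N,J,(1-\alpha)^{-1}\}}{J}+\frac{N^2}{J^2}+N^2(1-\alpha)^2,$$
with corresponding bounds for all higher moments. This order is attained for every $N,J\ge2$ and $\alpha\in[0,1]$. Stability of the derivatives does matter for the variance. Without it, the worst-case variance for $J\ge N$ has order $N^3/J$ at each fixed $\alpha<1$, but only $N^2/J$ at $\alpha=1$. Discounting can therefore increase the variance.

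## 1 Introduction

Stochastic dynamic models in epidemiology and ecology are often specified by a simulator and observed with noise. Inference for such a partially observed Markov process (POMP) is called plug-and-play when it never evaluates a transition density. If the simulator is differentiable, automatic differentiation of a particle filter estimates the score in this way. We determine how accurate the estimate is and which forms of stability it needs.

We study the DMOP-$\alpha$ algorithm of Tan et al. (2024). Its discount factor $\alpha$ interpolates between the gradient of Naesseth et al. (2018) and a pathwise counterpart of the genealogical estimates of Poyiadjis et al. (2011) and Ścibior and Wood (2021). Write $H_N(\alpha)=\sum_{r<N}\alpha^r$. Theorem 5 of Tan et al. bounds the mean squared error (MSE), up to model constants, by
$$\left\{\frac{N(1+\log J)^2}{J}+\frac{N^2}{J^2}\right\}H_N(\alpha)^2+N^2(1-\alpha)^2 \tag{1}$$
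for $\alpha<1$, and by $\min\{N^2,N^3/J\}$ for $\alpha=1$. It assumes two-sided bounds on the transition density. It also assumes either that pathwise sensitivities decay geometrically or that the state and its derivative mix jointly. This extra hypothesis addresses a real difficulty: a simulator derivative can remember the distant past after the state has forgotten it.

Other analyses avoid that difficulty through the form of the quantity estimated. Fixed-lag smoothing (Olsson et al., 2008) and shrinkage of the score (Nemeth et al., 2016) concern sums of functions of consecutive states. Backward smoothers attain variance linear in $N$ for such sums, using transition densities or implementable couplings (Del Moral et al., 2015; Dau and Chopin, 2023). Del Moral, Gerber and Jasra (2026) treat genealogical averages on noncompact spaces, for time-homogeneous models and functions of a finite window. Tadić and Doucet (2020) prove stability of filter derivatives from assumptions on derivatives of the densities. These results do not cover a pathwise gradient with unbounded memory.

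We show that the extra hypothesis can be dropped, and that the density bounds can be replaced by a coupling condition. Mixing alone implies this condition. So does sensitivity decay alone, on a bounded convex state space. Under these weaker assumptions, Theorem 1 improves the rate (1), controls every moment, and also covers the before-resampling estimate that Tan et al. recommend for practice. Theorem 2 gives matching lower bounds.

Two observations drive the proof. First, forgetting at all nearby parameter values forces the pathwise gradients to cancel, even when individual gradients forget nothing. Second, the contribution that discounting leaves uncancelled is at most of order $N(1-\alpha)$. It can dominate the variance, but it is no larger than the worst-case discount bias.

## 2 Problem Setup

Let $\omega_0,\dots,\omega_N$ be independent draws in standard Borel spaces, with laws $\lambda_0,\dots,\lambda_N$ that do not depend on the parameter $\theta\in\mathbb R^p$. The initial state $X_0^\theta$ is a function of $(\omega_0,\theta)$, and $X_n^\theta=\mathtt{process}_n(X_{n-1}^\theta,\omega_n;\theta)$. We call $z_n=\omega_{0:n}$ the *history* at time $n$ and write $zW$ for the history $z$ extended by the draws $W$. A function of $z_n$ is also regarded as a function of any longer history.

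The observations $y^*_{1:N}$ are fixed. Put
$$g_n^\theta(z_n)=f_{Y_n|X_n}(y_n^*\mid X_n^\theta;\theta),\qquad \ell(\theta)=\log \mathbb E_\omega\prod_{n=1}^N g_n^\theta,$$
where $\mathbb E_\omega$ integrates over the draws. We estimate the score $\nabla\ell=\nabla_\theta\ell(\phi)$ at a given $\phi$. Write
$$g_n=g_n^\phi,\qquad h_n=\nabla_\theta\log g_n^\theta\big|_{\theta=\phi},\qquad T_n=\sum_{s=1}^n\alpha^{n-s}h_s,\qquad T_0=0 .$$
The derivative holds the draws fixed, so $h_n$ can depend on the entire history. The posterior $\rho_n$ is the law of $z_n$ reweighted by $g_1\cdots g_n$. Under the assumptions below, differentiation under the integral gives $\nabla\ell=\sum_n\rho_N(h_n)$.

## 3 Differentiated Off-Parameter Particle Filters

Run a bootstrap filter at $\phi$, starting from $J$ independent draws $Z^F_{0,j}$ of $\omega_0$. At time $n$, append a fresh draw to each $Z^F_{n-1,j}$ to obtain $Z^P_{n,j}$. Let $\pi_n^J$ be the empirical measure of these prediction particles, weighted by $g_n$. Multinomial resampling draws $Z^F_{n,j}=Z^P_{n,k_j}$ independently from $\pi_n^J$. The empirical measure of the resampled particles is $m_n$.

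Write $g^\theta_{n,j}=g_n^\theta(Z^P_{n,j})$. The algorithm of Tan et al. attaches the weights
$$w^F_{0,j}=1,\qquad w^P_{n,j}=(w^F_{n-1,j})^\alpha,\qquad w^F_{n,j}=w^P_{n,k_j}\,g^\theta_{n,k_j}/g^\phi_{n,k_j},$$
and forms the after-resampling and before-resampling conditional likelihoods
$$L_n^A=\frac{\sum_j g^\phi_{n,j}}{J}\,\frac{\sum_j w^F_{n,j}}{\sum_j w^P_{n,j}},\qquad L_n^B=\frac{\sum_j g^\theta_{n,j}w^P_{n,j}}{\sum_j w^P_{n,j}}.$$
DMOP-$\alpha$ differentiates $\sum_n\log L_n^A$ or $\sum_n\log L_n^B$ at $\theta=\phi$, with draws and indices fixed. At that point all weights equal one and $\nabla_\theta w^F_{n,j}=T_n(Z^F_{n,j})$. The two estimates are therefore
$$\hat{\mathcal D}^A=\sum_{n=1}^N\{m_n(T_n)-\alpha\, m_{n-1}(T_{n-1})\},\qquad 
\hat{\mathcal D}^B=\sum_{n=1}^N\{\pi_n^J(T_n)-\alpha\, m_{n-1}(T_{n-1})\}. \tag{2}$$
We write $\hat{\mathcal D}$ for either one. Their population counterpart is
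$$\nabla\ell^\alpha=\sum_{n=1}^N\gamma_n\rho_n(T_n),\qquad \gamma_n=1-\alpha\ \ (n<N),\qquad\gamma_N=1 .$$

## 4 Theoretical Analysis of DMOP-$\alpha$

Each assumption is understood uniformly over histories, times and $\theta$ in a closed ball $\Theta_0$ of radius $r>0$ about $\phi$. We retain two assumptions of Tan et al., with their labels.

**(A3) Bounded measurement model.** We have $0<\underline G\le g_n^\theta\le\bar G$, $|\partial_{\theta_i}\log g_n^\theta|\le G'$ and $|\partial^2_{\theta_i\theta_j}\log g_n^\theta|\le G''$.

**(A5) Differentiability.** For fixed draws, $\log g_n^\theta$ is twice continuously differentiable in $\theta$.

Their error bound also requires (A2) and one of (A6), (A6-J):

- (A2): the transition density lies in an interval $[\underline M,\bar M]\subset(0,\infty)$.
- (A6): with later draws fixed, the gradient of $\log g_n^\theta$ with respect to the state at time $t\le n$ is at most $C\kappa^{n-t}$, for some $\kappa<1$, and the one-step parameter derivatives are bounded.
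- (A6-J): (A2) holds for the pair $(X_n^\theta,\partial_\theta X_n^\theta)$.

We replace these by one condition, which involves neither derivatives nor transition densities. For two histories at time $t\ge1$, define
$$d_t^\theta(z,z')=\max_{t\le n\le N}\ \sup_{\omega_{t+1:n}}\ \kappa^{-(n-t)}\left|\log g_n^\theta(z\,\omega_{t+1:n})-\log g_n^\theta(z'\omega_{t+1:n})\right|.$$

**(A2′) Coupling.** There are $K\ge1$, an integer $b\ge1$ and $\kappa\in(0,1)$ with the following property. For $1\le t\le N-b$ and any histories $z,z'$ at time $t$, there is a random pair $(W,W')$ of blocks of $b$ draws such that, with $\lambda=\lambda_{t+1}\otimes\dots\otimes\lambda_{t+b}$,
$$\operatorname{Law}(W)=\lambda,\qquad \operatorname{Law}(W')\le K\lambda,\qquad d^\theta_{t+b}(zW,z'W')\le K\quad\text{a.s.}$$

The coupling may depend on $\theta$, and the algorithm never uses it. It is a uniform version of the asymptotic couplings of Hairer et al. (2011), which Tong and van Handel (2014) applied to filtering. Chopin et al. (2011) study the related setting of potentials with geometrically fading memory. Here are three sufficient conditions, each with $b=1$.

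1. *Mixing alone.* Under (A2), draw $W\sim\lambda$. Then draw $W'$ from $\lambda$ conditioned on $z'W'$ producing the same state as $zW$. The two transition laws have ratio at most $K=\bar M/\underline M$, so $\operatorname{Law}(W')\le K\lambda$. The resulting distance is zero.
2. *Sensitivity decay alone.* Under (A6) on a bounded convex state space $\mathcal X$, take $W'=W$. Integrating along a segment bounds the distance by $C\operatorname{diam}(\mathcal X)$. The process noise may be degenerate or absent.
3. *A combination.* Let $X^{(1)}$ be an autonomous chain satisfying (A2). Let $X^{(2)}_n=\Phi_\theta(X^{(2)}_{n-1},X^{(1)}_n)$ stay in a bounded set, with $\Phi_\theta$ a $\kappa$-contraction in its first argument. If the log measurement density is uniformly Lipschitz in $X^{(2)}$, it suffices to couple $X^{(1)}$ as in the first case.

Put
$$R=\bar G/\underline G,\qquad \Gamma=G'+\sqrt{G''}+r^{-1},\qquad H=\min\{N,\ J,\ (1-\alpha)^{-1}\}.$$
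Below, $|\cdot|$ is the Euclidean norm and $\mathbb E$ refers to the particle filter.

**Theorem 1 (Error bounds for DMOP-$\alpha$).** *Assume (A2′), (A3) and (A5). There is a constant $C$, depending only on $K,b,\kappa,R$, such that for all $N\ge1$, $J\ge2$, $\alpha\in[0,1]$ and $q\ge2$, both estimates in (2) satisfy*
$$\big(\mathbb E|\hat{\mathcal D}-\nabla\ell|^q\big)^{2/q}\le Cq^4p\,\Gamma^2\left[\frac{NH}{J}+\frac{N^2}{J^2}+N^2(1-\alpha)^2\right], \tag{3}$$
$$\big(\mathbb E|\hat{\mathcal D}-\nabla\ell^\alpha|^q\big)^{2/q}\le Cq^4p\,\Gamma^2\left[\frac{NH}{J}+\frac{N^2}{J^2}+N^2(1-\alpha)^2\min\Big\{1,\frac NJ\Big\}\right]. \tag{4}$$

In particular, (A2), (A3) and (A5) suffice. Since $H\le2H_N(\alpha)$, the case $q=2$ of (3) implies the rate (1). It removes the logarithms, one memory factor from the first term, and both memory factors from the second. At $\alpha=1$ it replaces $N^3/J$ by at most $N^2/J$. Our prefactor involves $G''$ and $r$, whereas that of Tan et al. involves the constants in (A6) or (A6-J). Table 1 compares the rates.

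| Choice of $\alpha$ | Tan et al. (2024) | Theorem 1 |
|---|---|---|
| $\alpha=1$ | $\min\{N^2,N^3/J\}$ | $\min\{N,N^2/J\}+N^2/J^2$ |
| Best, $J\le\sqrt N$ | $N^2/J$ | $N^2/J^2$ |
| Best, $\sqrt N\le J\le N$ | $N^2/J$ | $N^{4/3}J^{-2/3}$ |
| Best, $N\le J\le N^2$ | $N^{3/2}J^{-1/2}$ | $N^{4/3}J^{-2/3}$ |
| Best, $J\ge N^2$ | $\min\{N^{3/2}J^{-1/2},N^3/J\}$ | $N^2/J$ |

*Table 1. MSE bounds without model constants. Logarithms are also omitted from the middle column. The rate $N^{4/3}J^{-2/3}$ is obtained at $1-\alpha=(NJ)^{-1/3}$, and the other rates in the last column at $\alpha=1$.*

The next result shows that these orders cannot be improved. Its densities are taken with respect to counting measure or arc length.

**Theorem 2 (Matching lower bounds).** *There are constants $c,C>0$ and three models with $p=1$, satisfying (A2), (A3) and (A5) uniformly in $N$, such that the following hold for both estimates, all $N,J\ge2$ and all $\alpha\in[0,1]$.*

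1. *In Model I, $\operatorname{Var}\hat{\mathcal D}\ge cNH/J$.*
2. *In Model II, $\nabla\ell-\nabla\ell^\alpha\ge cN(1-\alpha)$ and $\nabla\ell^\alpha-\mathbb E\hat{\mathcal D}\ge c\alpha N/J$.*
3. *In Model III, $\mathbb E\hat{\mathcal D}=\nabla\ell^\alpha=\nabla\ell=0$ and*
$$\operatorname{Var}\hat{\mathcal D}\ge cN^2(1-\alpha)^2\min\Big\{1,\frac NJ\Big\}-C\Big(\frac{NH}J+\frac{N^2}{J^2}\Big).$$

*Consequently, for $q=2$, the largest error among the three models has the order given in (3). The same is true of (4) once $J$ exceeds an absolute constant.*

Models I and II also satisfy (A6-J), so adding that assumption does not improve the worst-case MSE. It does affect the variance. In Model III, for fixed $\alpha<1$ and $N_0(\alpha)\le N\le J$, the variance has order $N^3/J$. At $\alpha=1$ it is at most $CN^2/J$. Thus the linear variance bound through which Tan et al. prove (1) is false without their extra hypothesis, although (1) remains true.

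It is essential that (A2′) hold in a neighborhood of $\phi$. Let $X_n=X_0$ be a fair sign, $g_n^\theta=e^{\theta X_n}/2$ and $\phi=0$. Then $d_t^\phi\equiv0$, yet at $\alpha=1$ the estimate $\hat{\mathcal D}^A=N\,m_N(X_0)$ has variance $N^2\{1-(1-1/J)^{N+1}\}$.

The proofs are in the supporting materials. Section S1 writes the gradients as martingale differences plus a telescoping term. Section S2 shows that the discounted martingale has spread $O(\sqrt H)$ among the particles and bounded covariance with the particle weights. Sections S3 and S4 prove the two theorems.

## 5 From Error Bounds to Likelihood Maximization

Theorem 2 of Tan et al. proves linear convergence of their optimizer, IFAD, down to a Monte Carlo tolerance. It is restricted to $\alpha=1$, and its sufficient particle count contains a factor $R^{3N}$. Its proof uses the filter only through the event that every gradient estimate is within $\epsilon$ of the score. Under the additional assumption (A2′), we can secure this event with polynomially many particles and allow discounting.

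**Corollary 1 (Gradient accuracy along a search).** *Suppose the assumptions of Theorem 1 hold with common constants at every point of a region. Consider $M$ adaptively chosen points of this region, each evaluated with fresh randomness. For $\epsilon>0$ and $\delta\in(0,1)$, put*
$$\epsilon_0=\frac{\epsilon}{C\sqrt p\,\Gamma\log^2(e^2M/\delta)},$$
*where $C=C(K,b,\kappa,R)$ is sufficiently large. If $1-\alpha\le\epsilon_0/N$ and $J\ge\max\{2,N^2/\epsilon_0^2\}$, then with probability at least $1-\delta$ all $M$ estimates are within $\epsilon$ of the score.*

*Proof.* Each term in the bracket of (3) is at most $\epsilon_0^2$. Condition on the preceding evaluations and apply Markov's inequality with $q=\log(e^2M/\delta)$. Each evaluation fails with probability at most $e^{-q}\le\delta/M$. Sum these probabilities. ∎

## 6 Discussion

The worst-case MSE of DMOP-$\alpha$ has the same order whether or not the simulator derivatives forget the past. Their stability determines how the error divides between bias and variance. When derivatives have long memory, discounting interrupts a cancellation along each lineage, and the resulting error can change sign from run to run.

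We have kept multinomial resampling and the boundedness in (A3), so the cholera model of Tan et al. remains outside the theory. The noncompact stability results of Del Moral and Gerber (2026) may help to relax (A3). Our lower bounds concern DMOP-$\alpha$ rather than all score estimators, and we do not claim that the dependence on $q$ is optimal.

# Supporting Materials

In Sections S1–S3, the constants $C$, $c$, $J_0$ and $\varrho\in(0,1)$ depend only on $K,b,\kappa,R$. The values of $C$ and $c$ may change between lines. We write $\|\cdot\|_q$ for the $L^q$ norm and $\operatorname{osc}f=\sup f-\inf f$. We use one external inequality (Rio, 2009, Theorem 2.1): for real martingale differences $Y_i\in L^q$ and $q\ge2$,
$$\Big\|\sum_iY_i\Big\|_q^2\le(q-1)\sum_i\|Y_i\|_q^2. \tag{S1}$$

## S1 Posterior Forgetting and Cancellation of the Gradients

Fix $\theta\in\Theta_0$ and suppress it in the notation. For $1\le s\le t\le n\le N$, define the future likelihood and posterior kernel by
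$$\beta_{t,n}(z)=\mathbb E_\omega[g_{t+1}\cdots g_n\mid z_t=z],\qquad 
P^n_{s,t}f(z)=\frac{\mathbb E_\omega[g_{s+1}\cdots g_n\,f(z_t)\mid z_s=z]}{\beta_{s,n}(z)}.$$
For fixed $n$, these Markov kernels compose in the usual way. Let $\operatorname{Lip}_t f$ be the Lipschitz constant of $f$ for $d_t$, and put $[f]_t=\operatorname{osc}f+\operatorname{Lip}_tf$. The definition of $d_t$ gives
$$\operatorname{Lip}_t(\log g_t)\le1,\qquad d_{t+1}(z\omega,z'\omega)\le\kappa\, d_t(z,z'). \tag{S2}$$

**Lemma S1 (Posterior forgetting).** *Uniformly over $\theta\in\Theta_0$,*
$$[\log\beta_{t,n}]_t\le C,\qquad \operatorname{osc}(P^n_{s,t}f)\le C\varrho^{t-s}[f]_t .$$

*Proof.* We use a two-seminorm argument of the type introduced by Doeblin and Fortet (1937). Set $L=\kappa/(1-\kappa)$ and $\Lambda=KR^be^{LK}$.

*Step 1: future likelihoods.* Extend $z$ and $z'$ by the same draws. By (S2), the logarithms of the two products $g_{t+1}\cdots g_n$ differ by at most $Ld_t(z,z')$. Hence $\operatorname{Lip}_t\log\beta_{t,n}\le L$. If $n-t\ge b$, then (A2′) gives
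$$\beta_{t,n}(z)\le\bar G^b\,\mathbb E\beta_{t+b,n}(zW)\le \bar G^be^{LK}\,\mathbb E\beta_{t+b,n}(z'W')\le\Lambda\,\beta_{t,n}(z').$$
If $n-t<b$, the ratio is at most $R^b\le\Lambda$. This proves the first claim.

*Step 2: Lipschitz constants.* The posterior continuation from $z$ at time $s$ has density $\Pi=g_{s+1}\cdots g_n/\beta_{s,n}(z)$ with respect to the law of the draws. At the same draws, the log densities from $z$ and $z'$ differ by at most $2Ld_s(z,z')$. The total variation distance between these laws of draws is thus at most $2Ld_s(z,z')$. With (S2), this gives
$$\operatorname{Lip}_s(P^n_{s,t}f)\le\kappa^{t-s}\operatorname{Lip}_tf+2L\operatorname{osc}f. \tag{S3}$$

*Step 3: oscillations.* Suppose $t-s\ge b$. Extend $zW$ and $z'W'$ to time $n$ by common independent draws, obtaining $Z$ and $Z'$. Step 1 gives
$$\Pi(Z)\le R^be^{LK}\Lambda\,\Pi(Z')=K^{-1}\Lambda^2\,\Pi(Z').$$
Put $\epsilon=\Lambda^{-2}$ and weight the law of $(Z,Z')$ by $\epsilon\Pi(Z)$. The resulting measure has mass $\epsilon$. Its first marginal is dominated by the posterior continuation from $z$. By the last display and $\operatorname{Law}(W')\le K\lambda$, its second marginal is dominated by the posterior continuation from $z'$. Both remainders have mass $1-\epsilon$, so
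$$\operatorname{osc}(P^n_{s,t}f)\le(1-\epsilon)\operatorname{osc}f+K\kappa^{t-s-b}\operatorname{Lip}_tf. \tag{S4}$$

For a sufficiently large fixed value of $t-s$, (S3) and (S4) contract the seminorm $\operatorname{osc}+\frac{\epsilon}{4L}\operatorname{Lip}$ by the factor $1-\epsilon/2$. Iterate over blocks of this length. The remaining steps do not increase the oscillation. ∎

The next lemma replaces the assumption of derivative stability. It applies the interpolation argument of Landau (1913) to one observation at a time.

**Lemma S2 (Derivative of the future likelihood).** *For every coordinate $i$ and $1\le t\le N$,*
$$\operatorname{osc}\Big(\partial_{\theta_i}\log\beta^\theta_{t,N}\big|_{\theta=\phi}\Big)\le C\Gamma .$$

*Proof.* Fix histories $z,z'$ at time $t$. For $n=t+k$ with $k\ge1$, let
$$F_k(\theta)=\log\frac{\beta^\theta_{t,n}(z)}{\beta^\theta_{t,n-1}(z)}-\log\frac{\beta^\theta_{t,n}(z')}{\beta^\theta_{t,n-1}(z')}.$$
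We have $\beta_{t,n}/\beta_{t,n-1}=P^{n-1}_{t,n-1}\beta_{n-1,n}\ge\underline G$, and $[\beta_{n-1,n}]_{n-1}\le C\bar G$. Lemma S1 therefore gives $|F_k|\le C\varrho^k$ throughout $\Theta_0$.

By (A3) and (A5), we may differentiate twice under the integral. The derivative $\partial^2_{\theta_i}\log\beta_{t,n}$ is the posterior conditional mean of $\sum_{s=t+1}^n\partial^2_{\theta_i}\log g_s$ plus the posterior conditional variance of $\sum_{s=t+1}^n\partial_{\theta_i}\log g_s$. Its absolute value is at most $kG''+k^2G'^2\le k^2\Gamma^2$. Thus $|\partial^2_{\theta_i}F_k|\le4k^2\Gamma^2$.

Taylor's formula in coordinate $i$, with step $\delta=\varrho^{k/2}/(k\Gamma)\le r$, yields
$$|\partial_{\theta_i}F_k(\phi)|\le 2C\varrho^k/\delta+2k^2\Gamma^2\delta\le C\Gamma k\varrho^{k/2}.$$
These bounds are summable, and $\sum_{k=1}^{N-t}F_k=\log\beta_{t,N}(z)-\log\beta_{t,N}(z')$. ∎

From now on $\theta=\phi$. We work with one coordinate and divide all gradients by $\Gamma$, so that $h_t$ is real and $|h_t|\le1$. Abbreviate $\rho=\rho_N$, $P_{s,t}=P^N_{s,t}$ and $P_t=P_{t-1,t}$.

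We use a martingale decomposition in the manner of Gordin (1969). Set $u_0=0$, and for $1\le t\le N$ define
$$u_t=\sum_{s>t}\{P_{t,s}h_s-\rho(h_s)\},\qquad a_t=h_t-\rho(h_t)+u_t-u_{t-1}.$$
The function $u_t$ is the centered, rescaled derivative in Lemma S2. Hence
$$|u_t|+|a_t|\le C,\qquad u_N=0,\qquad \rho(a_1)=0,\qquad P_ta_t=0\quad(t\ge2).$$
Summation by parts gives $T_t=c_t+A_t+\Xi_t$, where
$$c_t=\sum_{s=1}^t\alpha^{t-s}\rho(h_s),\qquad A_t=\sum_{s=1}^t\alpha^{t-s}a_s,\qquad \Xi_t=-u_t+(1-\alpha)\sum_{s=1}^{t-1}\alpha^{t-1-s}u_s .$$
Every $\Xi_t$ is bounded by $C$, and $|\Xi_N|\le CN(1-\alpha)$ because $u_N=0$. It follows that
$$\sum_t\gamma_tc_t=\nabla\ell,\qquad \sum_t\gamma_t\sup|\Xi_t|\le CN(1-\alpha). \tag{S5}$$

## S2 Particle Approximation of the Smoothing Distribution

Choose deterministic multiples $\psi_t\propto g_t\beta_{t,N}$ and $\chi_t\propto1/\beta_{t,N}$, each with infimum one. By (A3), (S2) and Lemma S1,
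$$1\le\psi_t,\chi_t\le C,\qquad[\psi_t]_t+[\chi_t]_t\le C.$$
Let $\mu_t$ be the empirical measure of the prediction particles at time $t$, weighted by $\psi_t$. It is used only in the analysis. For a function $f$ of $z_t$,
$$\pi_t^J(f)=\frac{\mu_t(\chi_tf)}{\mu_t(\chi_t)},\qquad\rho_t(f)=\frac{\rho(\chi_tf)}{\rho(\chi_t)}. \tag{S6}$$

Let $\mathcal F_t$ contain all randomness through the prediction step at time $t$, with $\mathcal F_0$ trivial. Given $\mathcal F_{t-1}$, the particles $Z^P_{t,j}$ are independent with a common law $\nu_t$. Here $\nu_1=\lambda_0\otimes\lambda_1$, and $\nu_t=\pi^J_{t-1}\otimes\lambda_t$ for $t\ge2$. Put $w_t=\psi_t/\nu_t(\psi_t)\in[1/C,C]$ and $\bar\mu_t=w_t\nu_t$. The definition of $P_t$ gives
$$\bar\mu_t=\mu_{t-1}P_t,$$
where $\mu_0P_{0,t}$ is interpreted as the marginal of $\rho$ on $z_t$.

Write $\operatorname{dev}_q(\mu,f)=\mu(|f-\mu f|^q)^{1/q}$. The following estimates use the standard local error decomposition of Del Moral (2004, Chapter 7).

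**Lemma S3 (Sampling errors).** *For a bounded, $\mathcal F_{t-1}$-measurable random function $f$ of $z_t$, and $q\ge2$,*
$$\mathbb E\big[|(\mu_t-\bar\mu_t)f|^q\mid\mathcal F_{t-1}\big]^{1/q}\le C\sqrt{q/J}\,\operatorname{dev}_q(\bar\mu_t,f), \tag{S7}$$
$$\big|\mathbb E[(\mu_t-\bar\mu_t)f\mid\mathcal F_{t-1}]\big|\le J^{-1}|\operatorname{Cov}_{\bar\mu_t}(\psi_t,f)|+CJ^{-3/2}\operatorname{dev}_2(\bar\mu_t,f). \tag{S8}$$
*For deterministic $f$, $0\le s<t$ and $\mu\in\{\mu_t,\bar\mu_t\}$,*
$$\mathbb E\big[|\mu f-\mu_sP_{s,t}f|^q\mid\mathcal F_s\big]^{1/q}\le Cq\operatorname{osc}(f)\min\{1,(t-s)/J\}^{1/2}. \tag{S9}$$
*Moreover, $|\mathbb E\mu_tf-\rho f|\le Ct\operatorname{osc}(f)/J$.*

*Proof.* Condition on $\mathcal F_{t-1}$. Let $S$ and $V$ be the unweighted particle averages of $w_t(f-\bar\mu_tf)$ and $w_t-1$. Both are centered, and $1+V\ge1/C$. We have
$$(\mu_t-\bar\mu_t)f=\frac S{1+V}=S-SV+\frac{SV^2}{1+V}.$$
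Applying (S1) to $S$ proves (S7). For (S8), use
$$\mathbb E(SV)=\frac{\operatorname{Cov}_{\bar\mu_t}(\psi_t,f)}{J\nu_t(\psi_t)},\qquad \mathbb E|SV^2|\le\|S\|_2\|V\|_4^2 .$$

Next,
$$\mu_tf-\mu_sP_{s,t}f=\sum_{n=s+1}^t(\mu_n-\bar\mu_n)P_{n,t}f,$$
and omitting the last term gives the identity for $\bar\mu_t$. By (S8), each summand has conditional mean at most $C\operatorname{osc}(f)/J$ in absolute value. This proves the last assertion. By (S1) and (S7), the sum of the centered terms has conditional norm at most $Cq\operatorname{osc}(f)\sqrt{(t-s)/J}$. This proves (S9) when $t-s\le J$. Otherwise use the pathwise bound $\operatorname{osc}f$. ∎

To bound the spread of $A_t$ we follow two lineages, as Cérou et al. (2011) do for unnormalized measures. For normalized measures, a single step can increase the weight of a pair. Lemma S1 shows that coalescence outweighs this effect over a fixed number of steps.

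**Lemma S4 (Spread among the particles).** *There is $J_0$ such that, for $J\ge J_0$, $1\le t\le N$ and $q\ge2$,*
$$\|\operatorname{dev}_q(\bar\mu_t,A_t)\|_q+\|\operatorname{dev}_q(\pi_t^J,T_t)\|_q\le Cq\sqrt H .$$

*Proof.* Let $\tau=c_0/\sqrt H$, where $c_0\in(0,1]$ will be chosen below. We show that $\mathbb EU_t\le C$ for
$$U_t=\iint\cosh\big(\tau\{A_t(z)-A_t(z')\}\big)\,\mu_t(dz)\,\mu_t(dz').$$

*Step 1: one update of a pair.* For $F\ge0$, separating equal and distinct particle indices gives
$$\mathbb E[\mu_t^{\otimes2}F\mid\mathcal F_{t-1}]\le\bar\mu_t^{\otimes2}(Q_tF)+\frac CJ\sup_zF(z,z), \tag{S10}$$
where
$$Q_t(z,z')=J(J-1)\,\mathbb E\Big[\Big\{w_t(z)+w_t(z')+\sum_{j=3}^Jw_t(Z^P_{t,j})\Big\}^{-2}\,\Big|\,\mathcal F_{t-1}\Big]\le C.$$
Write the expression in braces as $J(1+V)$. Conditionally, and uniformly in $z,z'$,
$$\mathbb EV=\frac{w_t(z)+w_t(z')-2}J,\qquad \mathbb EV^2=\frac{\bar\mu_t(w_t)-1}J+O(J^{-2}),\qquad \mathbb E|V|^3\le CJ^{-3/2}.$$
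Since $1+V\ge1/C$, we have $(1+V)^{-2}\le1-2V+3V^2+C|V|^3$. Therefore
$$Q_t(z,z')\le1+\frac{3\bar\mu_t(w_t)-2w_t(z)-2w_t(z')}J+CJ^{-3/2}. \tag{S11}$$

*Step 2: freeze the coefficients over a block.* Fix an integer $k\ge1$, and let $C_k$ denote constants that may also depend on $k$. Condition on $\mathcal F_s$, where $1\le s\le N-k$. Consider only histories that extend a prediction particle at time $s$. For $s<t\le s+k$, define
$$\tilde\mu_t=\mu_sP_{s,t},\qquad\tilde w_t=\tilde\mu_t(1/\psi_t)\,\psi_t,\qquad v_t(z,z')=\tfrac12+3\tilde\mu_t(\tilde w_t)-2\tilde w_t(z)-2\tilde w_t(z').$$
These are $\mathcal F_s$-measurable, and $|v_t|\le C$. Take $J$ large enough that $|v_t|\le J/2$ and the last term of (S11) is at most $1/(4J)$.

Note that $w_t=\bar\mu_t(1/\psi_t)\psi_t$. Apply (S9) with $q=8$ to $\psi_t$ and $1/\psi_t$, followed by Markov's inequality. Outside an event of conditional probability $C_kJ^{-4}$, replacing $(\bar\mu_t,w_t)$ by $(\tilde\mu_t,\tilde w_t)$ changes the numerator in (S11) by at most $1/4$, for all $z,z'$. Outside that event, $Q_t\le1+v_t/J$.

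Let $F_{s+k}$ be the integrand of $U_{s+k}$, and define backward in time
$$F_{t-1}=P_t^{\otimes2}\{(1+v_t/J)F_t\}.$$
These functions are nonnegative. Since the $a_t$ are bounded, $F_t(z,z)\le C_k$. Also $\sup F_t\le C_kJ^2U_s$, because every particle has $\mu_s$-weight at least $1/(CJ)$. Applying (S10) $k$ times, and using $Q_t\le C$ on the exceptional events, gives
$$\mathbb E[U_{s+k}\mid\mathcal F_s]\le\mu_s^{\otimes2}F_s+C_k/J+C_kJ^{-2}U_s. \tag{S12}$$

*Step 3: average along the two lineages.* Let $\mathbf E$ refer to independent posterior continuations $Z,Z'$ of $z,z'$. Then
$$F_s(z,z')=\mathbf E\Big[\cosh(y+\tau\Delta)\prod_{t=s+1}^{s+k}(1+v_t/J)\Big],$$
where
$$y=\tau\alpha^k\{A_s(z)-A_s(z')\},\qquad\Delta=\sum_{t=s+1}^{s+k}\alpha^{s+k-t}\{a_t(Z)-a_t(Z')\}.$$
We have $\mathbf E\Delta=0$ and $|\Delta|\le C_k$. Cauchy–Schwarz gives $\tilde\mu_t(\tilde w_t)\ge1$, so Lemma S1 implies
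$$\mathbf Ev_t\le\tfrac12-\tilde\mu_t(\tilde w_t)+4\operatorname{osc}(P_{s,t}\tilde w_t)\le-\tfrac12+C\varrho^{t-s}.$$
This $C$ does not depend on $k$. We can thus fix $k$ so that $\sum_t\mathbf Ev_t\le-2$, and write $C$ for $C_k$ from here on. Expand
$$\cosh(y+\tau\Delta)=\cosh(y)\{1+\tau\Delta\tanh y+O(\tau^2)\},\qquad\prod_t(1+v_t/J)=1+\sum_tv_t/J+O(J^{-2}).$$
Using $\tau/J\le\tau^2+J^{-2}$ for the cross term, we get
$$F_s(z,z')\le\{1-2/J+C(\tau^2+J^{-2})\}\cosh y. \tag{S13}$$

*Step 4: solve the recursion.* Convexity gives $\cosh(\alpha^kx)\le\alpha\cosh x+1-\alpha$. Put $\varepsilon=\max\{1-\alpha,1/J\}$, so that $\alpha(1-2/J)\le1-\varepsilon$ and $1/H\le\varepsilon+1/N$. Equations (S12) and (S13) give
$$\mathbb EU_{s+k}\le\{1-\varepsilon+C(\tau^2+J^{-2})\}\mathbb EU_s+C\varepsilon\le\Big(1-\frac\varepsilon4+\frac1{4N}\Big)\mathbb EU_s+C\varepsilon,$$
provided $c_0$ is small and $J_0$ is large. For $1\le s\le k$, $U_s$ is bounded deterministically. Choose $C^*$ larger than this bound and than $4C$. Induction gives $\mathbb EU_{s+ik}\le C^*\{1+1/(4N)\}^i\le2C^*$ whenever $s+ik\le N$.

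Since $|x|^q\le2q^q\cosh x$, it follows that
$$\big\{\mathbb E\,\mu_t^{\otimes2}|A_t(z)-A_t(z')|^q\big\}^{1/q}\le Cq\sqrt H .$$
This bound passes to $\bar\mu_t$, because $\bar\mu_t=\mu_{t-1}P_t$ and $|A_t-\alpha A_{t-1}|\le C$. It passes to $(\pi_t^J,T_t)$, because $\pi_t^J\le C\mu_t$ and $\operatorname{osc}(T_t-A_t)\le C$. Jensen's inequality completes the proof. ∎

Put $\eta=\min\{1,N/J\}^{1/2}$, and note that $\sqrt{H/J}\le\eta\le1$. The next lemma needs no forgetting property of the increments $a_t$.

**Lemma S5 (Covariances with the discounted martingale).** *For a deterministic function $f$ of $z_t$, we have $|\rho(fA_t)|\le C[f]_t$. If $J\ge J_0$, $q\ge2$ and $\mu\in\{\mu_t,\bar\mu_t\}$, then*
$$\|\operatorname{Cov}_\mu(f,A_t)-\rho(fA_t)\|_q\le Cq^{3/2}\eta\,[f]_t .$$

*Proof.* As $\rho(A_t)=0$, we may assume $\rho(f)=0$. Lemma S1 then shows that $f_s=P_{s,t}f$ satisfies $|f_s|\le C\varrho^{t-s}[f]_t$. The first claim follows from
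$$\rho(fA_t)=\sum_{s=1}^t\alpha^{t-s}\rho(f_sa_s).$$

Let $\delta_s=\operatorname{Cov}_{\mu_s}(f_s,A_s)-\operatorname{Cov}_{\bar\mu_s}(f_s,A_s)$. With a circle denoting centering under $\bar\mu_s$,
$$\delta_s=(\mu_s-\bar\mu_s)(f_s^\circ A_s^\circ)-\mu_s(f_s^\circ)\,(\mu_s-\bar\mu_s)A_s .$$
Equation (S7) and Lemma S4 give $\|\delta_s\|_q\le Cq^{3/2}\sqrt{H/J}\,\sup|f_s|$. Since $\bar\mu_s(a_s)=0$,
$$\operatorname{Cov}_{\bar\mu_s}(f_s,A_s)=\alpha\operatorname{Cov}_{\mu_{s-1}}(f_{s-1},A_{s-1})+\bar\mu_s(f_sa_s),$$
where the first term is absent for $s=1$. Iterating,
$$\operatorname{Cov}_{\mu_t}(f,A_t)-\rho(fA_t)=\sum_{s=1}^t\alpha^{t-s}\{(\bar\mu_s-\rho)(f_sa_s)+\delta_s\}.$$
By (S9), started at time zero, the $s$th term has norm at most $Cq^{3/2}\eta\varrho^{t-s}[f]_t$. Sum over $s$. For $\bar\mu_t$, omit $\delta_t$. ∎

## S3 Proof of Theorem 1 (Bias-Variance Analysis)

*Step 1: population bias.* By (S5), (S6) and $\rho(A_N)=0$,
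$$\nabla\ell^\alpha-\nabla\ell=\sum_t\gamma_t\rho_t(\Xi_t)+(1-\alpha)\sum_{t<N}\frac{\rho(\chi_tA_t)}{\rho(\chi_t)}.$$
Equation (S5) and the first claim of Lemma S5 bound this by $CN(1-\alpha)$ in absolute value. Hence (3) follows from (4). Minkowski's inequality, applied to the sum of squared coordinates, reduces (4) to the scalar bound
$$\|\hat{\mathcal D}-\nabla\ell^\alpha\|_q\le Cq^2\big\{\sqrt{NH/J}+N/J+N(1-\alpha)\eta\big\}. \tag{S14}$$
In Steps 2–4 we assume $J\ge J_0$.

*Step 2: resampling noise.* Put $e_t=(m_t-\pi_t^J)T_t$ and $\mathcal D^\circ=\sum_t\gamma_t\pi_t^J(T_t)$. By (2),
$$\hat{\mathcal D}^A=\mathcal D^\circ+\sum_t\gamma_te_t,\qquad\hat{\mathcal D}^B=\hat{\mathcal D}^A-\sum_te_t .$$
The $e_t$ are martingale differences. Given $\mathcal F_t$, each is an average of $J$ independent centered variables, so (S1) and Lemma S4 give $\|e_t\|_q\le Cq^{3/2}\sqrt{H/J}$. A second use of (S1) gives $\|\hat{\mathcal D}-\mathcal D^\circ\|_q\le Cq^2\sqrt{NH/J}$.

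*Step 3: terms created by discounting.* Using (S6) and $\pi_N^J=\mu_N$, write
$$\begin{aligned}\mathcal D^\circ-\nabla\ell^\alpha={}&\sum_t\gamma_t\mu_t(A_t)+\sum_t\gamma_t(\pi_t^J-\rho_t)\Xi_t\\&+(1-\alpha)\sum_{t<N}\left\{\frac{\operatorname{Cov}_{\mu_t}(\chi_t,A_t)}{\mu_t(\chi_t)}-\frac{\rho(\chi_tA_t)}{\rho(\chi_t)}\right\}.\end{aligned}$$
All denominators here and in (S6) are at least one. Equations (S6) and (S9) give $\|(\pi^J_t-\rho_t)\Xi_t\|_q\le Cq\eta\sup|\Xi_t|$. Lemma S5 and (S9) bound the norm of each expression in braces by $Cq^{3/2}\eta$. By (S5), the last two sums together have norm at most $Cq^{3/2}N(1-\alpha)\eta$.

*Step 4: the main sum.* Let $\xi_t=(\mu_t-\bar\mu_t)A_t$. Since $\bar\mu_t(A_t)=\alpha\mu_{t-1}(A_{t-1})$, with $A_0=0$,
$$\sum_t\gamma_t\mu_t(A_t)=\sum_t\xi_t .$$
Equation (S7) and Lemma S4 give $\|\xi_t\|_q\le Cq^{3/2}\sqrt{H/J}$. Equation (S8), with Lemma S4 and Lemma S5 for $f=\psi_t$, gives
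$$\|\mathbb E[\xi_t\mid\mathcal F_{t-1}]\|_q\le Cq^{3/2}/J+Cq\sqrt H\,J^{-3/2}\le Cq^{3/2}/J,$$
because $H\le J$. Apply (S1) to the centered increments and the triangle inequality to their conditional means. This yields
$$\Big\|\sum_t\xi_t\Big\|_q\le Cq^2\big\{\sqrt{NH/J}+N/J\big\},$$
and proves (S14) for $J\ge J_0$.

*Step 5: bounded particle numbers.* Suppose $J<J_0$. At each resampling step, the conditional probability that all particles select the same index is at least $J^{1-J}\ge J_0^{-J_0}$. Let $\sigma_n$ be the time elapsed at $n$ since the last such step, or $n$ if there has been none. It has a uniformly geometric tail, so $\|\sigma_n\|_q\le Cq$.

The values of $T_n$ on the resampled particles have range at most $2\sigma_n$. Thus the $n$th summand in either formula of (2) is at most $1+2\sigma_{n-1}$ in absolute value, and $\|\hat{\mathcal D}\|_q\le CqN$. Since $|\nabla\ell^\alpha|\le N\le J_0N/J$, inequality (S14) holds in this case too. ∎

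## S4 Proof of Theorem 2 (Lower Bounds)

All three models have $\phi=0$, $r=1/4$ and binary observations with $y_n^*=1$, so $g_n^\theta\in(0,1)$ specifies the measurement model. Constants in this section are absolute.

Tan et al. already compute the variance of $\hat{\mathcal D}^A$ in a constant-weight model and show that the population bias can have order $N(1-\alpha)$. Models I and II modify those examples to cover $\hat{\mathcal D}^B$ and the finite-particle bias. Their states do not depend on $\theta$, so (A6-J) holds. Model III builds on their rotation example.

### Model I: genealogical variance

Let $X_n=(X_n^{(1)},X_n^{(2)})$ consist of fresh independent fair signs, and set $g_n^\theta=\frac14(2+X_n^{(1)})\exp(\theta X_n^{(2)})$. Then $h_n=X_n^{(2)}$. The normalized weights $W_j$ at time $n$ are exchangeable. They are independent of the past and of the new values of $h_n$.

Put $\bar c=\mathbb E\sum_jW_j^2$. Since $W_j\le3/J$, we have $\bar c\le3/J$. The variables $2+X^{(1)}_{n,j}$ have variance one and sum at most $3J$, so
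$$\bar c-\frac1J=\mathbb E\sum_j\Big(W_j-\frac1J\Big)^2\ge\frac{J-1}{9J^2}\ge\frac1{18J}.$$

Let $v_n=\frac12\mathbb E\{T_n(Z^F_{n,1})-T_n(Z^F_{n,2})\}^2$. Two particles select different indices with probability $1-\bar c$. Hence $v_0=0$ and $v_n=(1-\bar c)(1+\alpha^2v_{n-1})$.

The $n$th summand of $\hat{\mathcal D}^B$ is the martingale difference
$$\sum_jW_jX^{(2)}_{n,j}+\alpha\sum_j(W_j-1/J)\,T_{n-1}(Z^F_{n-1,j}).$$
By exchangeability and $\sum_j(W_j-1/J)=0$, its second moment is
$$\bar c+\alpha^2(\bar c-1/J)v_{n-1}\ge\frac{1+\alpha^2v_{n-1}}{18J}=\frac1{18J}\sum_{i=0}^{n-1}x^i,\qquad x=\alpha^2(1-\bar c).$$
Now $1-x\le5/H$ and $\sum_{i<n}x^i\ge\frac12\min\{n,(1-x)^{-1}\}$. Summing over $n$ gives $\operatorname{Var}\hat{\mathcal D}^B\ge cNH/J$. The estimate $\hat{\mathcal D}^A$ adds the orthogonal martingale differences $e_n$, so it satisfies the same bound.

### An identity for independent blocks

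In the remaining models, at $\theta=0$, the state at each odd time is independent of the past, and the model has period two. The gradient has the form $h_n=\omega_0\tilde h_n(X_n)$ for a sign $\omega_0$, which is identically one in Model II.

Let $\hat{\mathcal D}_n$ be the estimate at horizon $n$, and let $\bar D_n$ be its mean when $\omega_0\equiv1$. This mean is the same for both estimates. Let $\mathcal H_k$ contain all randomness through resampling at time $2k$.

The subsequent states and resampling indices are independent of $\mathcal H_k$. Their law is invariant under relabeling the particles at time $2k$. Thus, for $t>2k$, a function $f$ of $z_{2k}$ and a function $f'$ of $X_{2k+1:t}$,
$$\mathbb E[m_t(ff')\mid\mathcal H_k]=m_{2k}(f)\,\mathbb E\,m_t(f'),$$
and likewise for $\pi_t^J$. Substitute this into (2). The contributions of $T_{2k}$ to later summands cancel, leaving
$$\mathbb E[\hat{\mathcal D}_N\mid\mathcal H_k]=\hat{\mathcal D}_{2k}+m_{2k}(\omega_0)\,\bar D_{N-2k}. \tag{S15}$$
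Taking $\omega_0\equiv1$ and iterating gives
$$\bar D_n=\lfloor n/2\rfloor\bar D_2+\mathbf 1_{\{n\text{ odd}\}}\bar D_1. \tag{S16}$$

### Model II: discount bias and particle bias

At odd times, $X_n$ is a fresh fair sign and $g_n^\theta=\frac12e^{\theta X_n}$. At even times, $X_n=X_{n-1}\omega_n$, where $\omega_n$ is a sign of mean $1/2$, and $g_n^\theta=(2+X_n)/4$.

We have $h_1=X_1$, $h_2=0$, $\rho_1(h_1)=0$ and $\rho_2(h_1)=1/4$. Independence of the blocks and (S16) give
$$\nabla\ell=\tfrac14\lfloor N/2\rfloor,\qquad\nabla\ell^\alpha=\tfrac\alpha4\lfloor N/2\rfloor,\qquad\mathbb E\hat{\mathcal D}=\alpha\lfloor N/2\rfloor\,\mathbb E\pi_2^J(X_1).$$

Let $x,y,e$ be the averages of $X_1,X_2,\omega_2$ over the prediction particles at time two. Then $\pi_2^J(X_1)=(x+e/2)/(1+y/2)$. Averaging over the symmetry $(x,y,e)\mapsto(-x,-y,e)$ shows that its expectation equals that of
$$Q=\frac{(e-xy)/2}{1-y^2/4}.$$
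As an average of two weighted means of signs, $Q\le1$. Hence $Q=(e-xy)/2+Qy^2/4\le(e-xy)/2+y^2/4$. With $v=\mathbb Ex^2=(2J-1)/J^2$,
$$\mathbb Ee=\tfrac12,\qquad\mathbb E(xy)=\tfrac v2,\qquad\mathbb Ey^2=\tfrac v4+\tfrac3{4J}.$$
Therefore
$$\mathbb E\pi_2^J(X_1)\le\frac14-\frac3{16}\Big(v-\frac1J\Big)\le\frac14-\frac3{32J},$$
which proves assertion 2.

### Model III: variance caused by discounting

The state is an angle on the unit circle. Let $X_0^\theta=\theta\omega_0$, with $\omega_0$ a fair sign, and let $X_n^\theta=X_{n-1}^\theta+\omega_n$ modulo $2\pi$.

- At odd times, $\omega_n$ is uniform and $g_n^\theta=(2+\cos X_n^\theta)/4$.
- At even times, $\omega_n$ has density $(2+\cos u)/(4\pi)$ and $g_n^\theta=(2+\sin X_n^\theta)/4$.

Assumptions (A2), (A3) and (A5) hold, but $\partial_\theta X_n^\theta=\omega_0$ for every $n$. Here $\tilde h_n$ is the angular derivative of the log measurement density. Reversing all initial signs reverses the gradients and leaves the filter at $\theta=0$ unchanged. Hence $\mathbb E\hat{\mathcal D}=\nabla\ell^\alpha=\nabla\ell=0$.

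Under the law of the draws, $X_1$ and $X_2$ are uniform, and
$$\mathbb E_\omega(\cos X_1\cos X_2)=\mathbb E_\omega(\sin X_1\sin X_2)=\tfrac18,\qquad\mathbb E_\omega(g_1g_2)=\tfrac14 .$$
It follows that $\rho_1(\tilde h_1)=0$ and $\rho_2(\tilde h_2)=-\rho_2(\tilde h_1)=1/32$. The last assertion of Lemma S3, applied at horizons one and two, gives
$$\bar D_1=O(1/J),\qquad\bar D_2=(1-\alpha)/32+O(1/J). \tag{S17}$$

The initial signs are independent of the genealogy. Thus $\mathbb E\{m_{2k}(\omega_0)^2\}$ is the probability that two particles, sampled with replacement at time $2k$, have the same initial ancestor. The blocks are independent, and each merges two distinct lineages with probability at least $1/J$. So
$$\mathbb E\{m_{2k}(\omega_0)^2\}\ge1-(1-1/J)^k\ge\tfrac12\eta_k^2,\qquad\eta_k=\min\{1,k/J\}^{1/2}.$$

Put $\sigma=\sqrt{NH/J}+N/J$. Bound (4) at horizon $2k$ gives $\|\hat{\mathcal D}_{2k}\|_2\le C\sigma+Ck(1-\alpha)\eta_k$. For $1\le k\le N/8$, equations (S15)–(S17) now imply
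$$\|\hat{\mathcal D}_N\|_2\ge\|\mathbb E[\hat{\mathcal D}_N\mid\mathcal H_k]\|_2\ge(cN-Ck)(1-\alpha)\eta_k-C\sigma .$$
Choose $k=\lfloor\delta N\rfloor$ for a small absolute constant $\delta$. For $N\ge1/\delta$ we obtain
$$cN(1-\alpha)\eta\le\|\hat{\mathcal D}_N\|_2+C\sigma .$$
For $N<1/\delta$ the same inequality holds after enlarging $C$, because $\eta\le\sigma$. Squaring proves assertion 3.

### Combining the three models

Model I gives the first term of (3). Model II gives the other two, since $(1-\alpha)+\alpha/J\ge\frac12\{(1-\alpha)+1/J\}$.

For (4) with $\alpha\ge1/2$, Models I and II give the first two terms, and assertion 3 then gives the third. If $\alpha<1/2$, the second term is at most $4/J$ times the third. For sufficiently large $J$ it can be absorbed in assertion 3, and Models I and III give the whole bound. ∎
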